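\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}

\title{A Short Proof of the Coreset Theorem for\\
Multivariate Conditional Transformation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coresets allow flexible multivariate distributions to be fitted to large datasets
from a small weighted sample. Ding, Ickstadt, Klein, Munteanu and Omlor (2026) gave
the first coreset theorem for multivariate conditional transformation models (MCTMs).
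Their analysis splits the loss into three parts and uses the sensitivity framework
twice. We give a short proof that needs no sensitivities and makes no use of the
convex hull. One scaling inequality shows that the logarithmic term can be clipped at
negligible cost, and the clipped logarithm is an integral of halfspace indicators.
We recover the published bounds unless the error $\eps$ is exponentially small in the
model parameters. In that remaining range we pay a factor of at most
$\ln(1/\eps)\ln\ln(1/\eps)$, and an example shows that the published statement is
false without a factor of this order. The same proof reduces the sample size from
$\tilde O(J^2d^2c^6/\eps^2)$ to $\tilde O(J^2d/\eps^2)$, for $J$ outputs, $d$ basis
functions and density bound $c$.
\end{abstract}

\section{INTRODUCTION}

Maximum likelihood estimation becomes expensive on large data because each evaluation
of the objective visits every observation. A \emph{coreset} removes this cost. It is a
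small weighted subset whose loss is within a factor $1\pm\eps$ of the full loss,
simultaneously for all parameters of interest.

Most coresets for statistical models concern linear or generalized linear regression.
\citet{Ding26} extended the method to a semi-parametric family of multivariate
distributions. The obstacle there is a logarithmic term in the loss, which is
unbounded in both directions. We show that this term reduces in a few lines to
counting points in halfspaces.

\subsection{Brief Introduction to MCTMs}

An MCTM \citep{Klein22} transforms each of $J$ outputs monotonically and joins the
results by a Gaussian copula. Transformation $j$ combines $d$ basis functions with
coefficients $\vartheta_j\in\R^d$. The copula is described by a lower triangular matrix
$\lambda$ with unit diagonal. For observation $i\in[n]$ and output $j\in[J]$, let
$a_{ij},a'_{ij}\in\R^d$ hold the values of the basis functions and of their
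derivatives. We call $r=(i,j)$ a \emph{row}. For $\theta=(\vartheta,\lambda)$, put
\[
 q_r=\sum_{k\le j}\lambda_{jk}\langle\vartheta_k,a_{ik}\rangle,\qquad
 Q_r=\tfrac12q_r^2,\qquad
 t_r=\langle\vartheta_j,a'_{ij}\rangle,\qquad
 z_r=\ln t_r .
\]
Up to a constant, the negative log-likelihood is $\sum_r(Q_r-z_r)$.\footnote{This is
Equation (1) of \citet{Ding26}. Their Section 2 has $a_{ij}$ in place of $a_{ik}$ in
$q_r$. Our proofs apply unchanged to both versions.} It is defined on $D(0)$, where
\[
 D(\eta)=\{\theta: t_r>\eta\text{ for all rows }r\}.
\]

\subsection{Our Goals and Contributions}

The main result of \citet[Theorem 2.4]{Ding26} assumes that each likelihood factor
$t_re^{-Q_r}$ is at most $c$. It samples $m$ rows at rates $p_r\ge\alpha(u_r+1/n)$,
where the $u_r$ are leverage scores, and adds the extreme points of $\{a'_{ij}\}$.
The stated bounds are
\begin{equation}\label{eq:old}
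 \alpha=O\big(J^2d\,c^6\ln^3(cdJ)/\eps^2\big),\qquad
 m=O\big(J^2d^2c^6\ln^3(cdJ)/\eps^2\big).
\end{equation}
There are two conclusions: the sample is a coreset on $D(\eta)$ with high probability,
and $D(\eta)$ contains a $(1+O(\eps))$-approximate minimizer. Their proof sets
$\eta=\eps/(2J\ln c)$. Our goal is a simpler proof of both conclusions, and our
contributions are the following.

\begin{enumerate}
\item \textbf{A proof from one inequality.} Rescaling $\vartheta$ in the density bound
gives $z_r\le\ln(c/s)+s^2Q_r$ for $0<s\le1$. This replaces the two sensitivity analyses
in their Lemmas 2.2 and 2.3 and the case analysis in their Lemma A.1. The sample then
only has to preserve a quadratic form and halfspace counts.
\item \textbf{The correct dependence on $\eps$.} We prove their theorem with
\eqref{eq:old} multiplied by
\begin{equation}\label{eq:tau}
 \tau=\max\Big\{1,\ \frac{\ln(1/\eps)\ln\ln(1/\eps)}{c^5\ln^2(2cdJ)}\Big\}.
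\end{equation}
For example, $\tau=1$ whenever $c\ge e$, $d\ge2$ and $\eps\ge10^{-70}$. No proof can
remove this factor. Proposition~\ref{prop:lower} shows that \eqref{eq:old} is
insufficient as $\eps\to0$, and that $\tau$ has the smallest possible order in $\eps$.
\item \textbf{Smaller samples.} With no extra work, the sample size becomes nearly
linear in $d$ and polylogarithmic in $c$.
\end{enumerate}

\subsection{Related Work}

\textbf{Coresets for Likelihoods.}
We take the sampling scheme and the matrix $B$ that linearizes the squared part from
\citet{Ding26}. They also rescale $\vartheta$ in the density bound, in order to
estimate sensitivities. Passing to $D(\eta)$ by raising the intercept is due to
\citet{LieM24}, who likewise use points on a circle for lower bounds. Treating a loss
as a homogeneous function plus a bounded remainder is familiar from logistic
regression \citep{MSSW18,MMR21,AMOP26}.

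\textbf{Uniform Convergence.}
We use two general sampling results, stated in Appendix~\ref{app:tools}. The matrix
Bernstein inequality \citep{Tropp12} gives the standard analysis of leverage score
sampling; see \citet{Woodruff14}. The theorem of \citet{LLS01} on bounded functions
gives relative approximations of halfspace counts; see \citet{HS11}. It also underlies
the sensitivity framework \citep{FL11,FSS20} used in the original proof. Integrating
deviation bounds over level sets goes back to Vapnik and Chervonenkis; see
\citet{Panchenko02} and \citet{CGM19}.

\section{MCTM CORESET CONSTRUCTION}\label{sec:main}

This section fixes the setting and states the results. All proofs are in
Appendix~\ref{app:theory}.

As in \citet{Ding26}, the first coordinate of every $a_{ij}$ and $a'_{ij}$ is $1$, and
$c\ge1$. Let $\Theta$ be a set of parameters such that
\begin{equation}\label{eq:assume}
 t_re^{-Q_r}\le c\ \text{ on $\Theta$ for all $r$},\qquad
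 (\vartheta,\lambda)\in\Theta\ \Longrightarrow\ (s\vartheta,\lambda)\in\Theta
 \ \text{ for }0<s\le1 .
\end{equation}
Their assumption is the case where $\Theta$ contains all parameters. Smaller sets are
also allowed here, such as $\{\theta:\max_rt_r\le c\}$, which satisfies
\eqref{eq:assume} for every dataset. With their normalization $\kappa=1+\ln c$, the
full and weighted losses are
\[
 f=\sum_r\ell_r,\quad\text{where }\ell_r=Q_r-z_r+\kappa,
 \qquad\text{and}\qquad
 f_w=\sum_rw_r(Q_r-z_r)+\kappa nJ .
\]

Let $B\in\R^{nJ\times dJ^2}$ have $J$ column blocks. Row $(i,j)$ equals
$(a_{i1},\dots,a_{iJ})$ in block $j$ and zero elsewhere, so the vector $(q_r)$ always
lies in the column space of $B$. Let $v_r$ be the rows of a matrix whose columns are an
orthonormal basis of that space. The leverage scores are $u_r=\|v_r\|^2$, and they sum
to at most $dJ^2$.

Given rates $p_r>0$ with integer sum $m$, we make $m$ independent draws, each choosing
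row $r$ with probability $p_r/m$. Any fixed set $E$ of rows, for instance the extreme
points, may be kept with weight $w_r=1$. For $r\notin E$, the weight $w_r$ is the
number of times $r$ is drawn, divided by $p_r$. Appendix~\ref{app:indep} shows that the
results also hold if the $p_r$ are read as independent inclusion probabilities.

Fix $\eps,\delta\in(0,\frac12]$ and $0<\eta\le\eps/2$, and put $L=\ln(c/\eta)$. For a
sufficiently large absolute constant $C$, we require
\begin{equation}\label{eq:rates}
 p_r\ge\alpha u_r+\frac\beta n,\qquad
 \alpha\ge\frac C{\eps^2}\ln\frac{dJ}\delta,\qquad
 \beta\ge\frac{C\kappa^2L}{\eps^2}\Big(d\ln\frac{2Lm}\beta+\ln\frac J\delta\Big).
\end{equation}

\textbf{1) Scaling Inequality.}
Shrinking $\vartheta$ reduces the squared part quadratically but changes the
logarithmic part only by a constant. Hence \eqref{eq:assume} bounds the logarithm by a
constant plus an arbitrarily small multiple of the square.

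\begin{lemma}\label{lem:scale}
For $\theta\in\Theta\cap D(0)$, every row $r$ and every $0<s\le1$,
\begin{equation}\label{eq:scale}
 z_r\le\ln(c/s)+s^2Q_r .
\end{equation}
In particular, $\ell_r\ge1$, $Q_r\le\frac43\ell_r$ and $|z_r|\le2\kappa\ell_r$.
\end{lemma}

\textbf{2) Squared Part.}
The term $\alpha u_r$ in the rates gives the usual subspace embedding.

\begin{lemma}\label{lem:square}
Under \eqref{eq:rates}, with probability at least $1-\delta/2$, all $\theta$ satisfy
$\big|\sum_r(w_r-1)Q_r\big|\le\frac\eps8\sum_rQ_r$.
\end{lemma}

\textbf{3) Logarithmic Part.}
Call a set of rows a \emph{halfspace} if it equals
$\{(i,j):i\in[n],\ \langle x,a'_{ij}\rangle>b\}$ for some fixed $j\in[J]$, $x\in\R^d$
and $b\in\R$. Within each output $j$, the rows on which $z_r$ lies above or below a
given level form a halfspace. The term $\beta/n$ preserves the sizes of all these sets.

\begin{lemma}\label{lem:count}
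Let $\gamma=\eps/(12\kappa)$. Under \eqref{eq:rates}, with probability at least
$1-\delta/2$, all halfspaces $H$ satisfy
$\big|\sum_{r\in H}(w_r-1)\big|\le\gamma\,(|H|+n/L)$.
\end{lemma}

\textbf{Main Result.}
On $D(\eta)$ we have $z_r\ge-L$. By \eqref{eq:scale}, clipping $z_r$ from above at $L$
changes it by at most $\eta^2Q_r$, which Lemma~\ref{lem:square} controls. Integrating
Lemma~\ref{lem:count} over the levels from $-L$ to $L$ handles the clipped values.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume} and \eqref{eq:rates}.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, all $\theta\in\Theta\cap D(\eta)$
satisfy $|f_w(\theta)-f(\theta)|\le\eps f(\theta)$.
\item[(b)] Let $\theta^*\in\Theta\cap D(0)$ satisfy
$\eta\,|\sum_{k\le j}\lambda^*_{jk}|\le\eps$ for all $j$. Adding $\eta$ to the first
coordinate of each $\vartheta^*_j$ gives $\theta\in D(\eta)$ with
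$f(\theta)\le(1+3\eps)f(\theta^*)$.
\end{enumerate}
\end{theorem}

Taking $\beta=\alpha$ gives the theorem of \citet{Ding26}, with the factor $\tau$ from
\eqref{eq:tau}.

\begin{corollary}\label{cor:orig}
Assume \eqref{eq:assume}. Let $\eta=\eps/(2J\max\{1,\ln c\})$ and
$\alpha\ge C'\tau d\,c^6\ln^3(2cdJ)/\eps^2$ for a sufficiently large constant $C'$.
Draw $m\le\alpha\,\poly(2cdJ)$ rows at rates $p_r\ge\alpha(u_r+1/n)$, and keep the
extreme points. With probability $1-1/\poly(2cdJ)$, we have $|f_w-f|\le\eps f$ on
$\Theta\cap D(\eta)$. Such rates exist with
\[
 m=O\big(\tau J^2d^2c^6\ln^3(2cdJ)/\eps^2\big).
\]
If $\Theta$ contains all parameters and $\theta^*$ minimizes $f$, then some
$\theta\in D(\eta)$ has $f(\theta)\le(1+3\eps)f(\theta^*)$. The same holds for any
$\Theta$ and any $\theta^*\in\Theta\cap D(0)$ with all $|\lambda^*_{jk}|\le1$.
\end{corollary}

\textbf{Lower Bound.}
A single logarithmic term on $D(\eta)$ can be nearly as large as $\ln(1/\eta)$. The
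sample size in Lemma 2.3 of \citet{Ding26} does not account for this. The following
example meets all their assumptions, and for it \eqref{eq:old} would give
$\alpha=O(\eps^{-2})$.

\begin{proposition}\label{prop:lower}
Let $J=1$, $d=3$, $c=e$ and $\eta=\eps/2$. There is an absolute constant $b>0$ with the
following property. For each integer $\alpha$ with
$\eps^{-2}\le\alpha\le b\,\eps^{-2}\ln(1/\eps)\ln\ln(1/\eps)$, there is a dataset
satisfying \eqref{eq:assume} for all parameters on which the sample with
$p_r=\alpha(u_r+1/n)$, together with the extreme points, satisfies
$|f_w-f|\le\eps f$ on $D(\eta)$ only with probability $o(1)$ as $\eps\to0$.
\end{proposition}

\section{DISCUSSION AND EXTENSIONS}

\textbf{Dimension dependence.}
For constant $\delta$, the conditions \eqref{eq:rates} can be met with
$\alpha=O(\eps^{-2}\ln(2dJ))$ and $\beta=O(\eps^{-2}\kappa^2Ld\ln(2dJL))$. Since
$\sum_r(\alpha u_r+\beta/n)\le dJ^2\alpha+J\beta$, it suffices to draw
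\[
 m=O\Big(\frac{dJ^2\ln(2dJ)+dJ\kappa^2L\ln(2dJL)}{\eps^2}\Big)
\]
rows. Up to logarithms, the dependence on $d$ and $J$ matches the lower bound
$\Omega(dJ^2)$ stated by \citet{Ding26}, who expected that one factor $d$ in
\eqref{eq:old} could be removed.

\textbf{The convex hull.}
Theorem~\ref{thm:main} holds with $E=\emptyset$. Extreme points remain useful to an
optimizer that must test membership in $D(\eta)$, but the approximation does not
depend on them. As in \eqref{eq:old}, our sample sizes do not count $E$.

\textbf{Weighting the normalization.}
One may prefer to define $f_w=\sum_rw_r\ell_r$. All rows of one output form a
halfspace, so by Lemma~\ref{lem:count} this changes $f_w$ by at most
$2\kappa\gamma nJ\le\eps f/6$. Only the constants are affected.

\section{SUMMARY AND CONCLUSION}

Under the density bound, the logarithmic term of an MCTM on $D(\eta)$ is a bounded
monotone function of a linear form, up to an $\eta^2$ fraction of the squared term.
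Any weights that preserve the squared term and halfspace counts therefore preserve the
loss. This proves the coreset theorem of \citet{Ding26} with a smaller sample, and with
the dependence on $\eps$ that their sampling scheme requires.

\appendix

\section{THEORETICAL RESULTS}\label{app:theory}

\subsection{Scaling Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
The density bound at $(s\vartheta,\lambda)$ reads $st_re^{-s^2Q_r}\le c$, which is
\eqref{eq:scale}. Taking $s=1$ gives $\ell_r\ge1$. Taking $s=\frac12$ gives
$\ell_r\ge\frac34Q_r+1-\ln2\ge\frac34Q_r$. Hence
$|z_r|\le|Q_r-\ell_r|+\kappa\le\ell_r+\kappa\le2\kappa\ell_r$.
\end{proof}

\subsection{Squared Part}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Let $X_k=v_rv_r^T/p_r$ if draw $k$ is a row $r\notin E$, and $X_k=0$ otherwise. Then
$0\preceq X_k\preceq I/\alpha$ and $\sum_k\Ex X_k\preceq I$. So
Theorem~\ref{thm:bernstein} applies to $Y_k=X_k-\Ex X_k$ with $R=\sigma^2=1/\alpha$.
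It shows that $\sum_kY_k=\sum_r(w_r-1)v_rv_r^T$ has norm at most $\eps/8$, except with
probability $2dJ^2e^{-\alpha\eps^2/192}\le\delta/2$. For each $\theta$ there is a vector
$x$ with $q_r=\langle v_r,x\rangle$ and $\|x\|^2=\sum_rq_r^2$, and the claim follows.
\end{proof}

\subsection{Logarithmic Part}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix $j$. For each halfspace $H$ of output $j$, put
$\phi_H(r)=\frac\beta{np_r}\one[r\in H\setminus E]\in[0,1]$. At a given row, this value
depends only on whether $r\in H$. The pseudo-dimension of these functions is therefore
at most $d+1$, the VC dimension of halfspaces in $\R^d$. Their empirical and true means
are
\[
 \widehat\Ex\phi_H=\frac\beta{nm}\sum_{r\in H\setminus E}w_r,\qquad
 \Ex\phi_H=\frac\beta{nm}|H\setminus E| .
\]
By \eqref{eq:rates}, Theorem~\ref{thm:lls} applies with $\nu=\beta/(mL)$ and failure
probability $\delta/(2J)$. Multiply its conclusion by $nm/\beta$, use $w_r=1$ on $E$,
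and take a union bound over $j$.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Suppose the events of Lemmas~\ref{lem:square} and~\ref{lem:count} hold, and let
$\theta\in\Theta\cap D(\eta)$. Put $\bar z_r=\min\{z_r,L\}$. By \eqref{eq:scale} with
$s=\eta$, we have $0\le z_r-\bar z_r\le\eta^2Q_r$. Since $z_r>\ln\eta\ge-L$, we also have
\[
 \bar z_r=\int_0^L\big(\one[t_r>e^x]-\one[t_r<e^{-x}]\big)\,dx .
\]
For fixed $j$ and $x$, both indicators describe halfspaces, and their sum integrates to
$|\bar z_r|\le|z_r|$. Apply Lemma~\ref{lem:count} to each, integrate over $x$, and sum
over $j$. This gives
$|\sum_r(w_r-1)\bar z_r|\le\gamma(\sum_r|z_r|+2nJ)$. Therefore
\begin{align*}
 |f_w-f|
 &\le\Big|\sum_r(w_r-1)Q_r\Big|+\eta^2\sum_r(w_r+1)Q_r
     +\Big|\sum_r(w_r-1)\bar z_r\Big|\\
 &\le\Big(\frac\eps8+3\eta^2\Big)\sum_rQ_r+\gamma\sum_r(|z_r|+2)\\
 &\le\frac\eps2\cdot\frac43f+4\kappa\gamma f=\eps f,
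\end{align*}
where the last line uses $\eta^2\le\eps/8$ and Lemma~\ref{lem:scale}.

(b) The shift adds $\eta$ to each $t_r$, so $\theta\in D(\eta)$ and each $-z_r$
decreases. It adds $\eta\sum_{k\le j}\lambda^*_{jk}$ to $q_r$. Thus $Q_r$ grows by at
most $\eps|q_r|+\eps^2/2\le\eps(Q_r+1)\le3\eps\ell_r$, with these quantities evaluated
at $\theta^*$. Sum over $r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
Put $G=\ln(2cdJ)$, $\beta=\alpha$ and $\delta=1/\poly(2cdJ)$. The lower bounds on
$\alpha$ and $\beta$ in \eqref{eq:rates} are then $O(d\kappa^2L(G+\ln L)/\eps^2)$.
Since $\kappa^2=O(c)$ and $L=O(G+\ln(1/\eps))$, this is $O(\tau dc^6G^3/\eps^2)$.
So Theorem~\ref{thm:main}(a) applies. The bound on $m$ follows from
$\sum_r(u_r+1/n)\le2dJ^2$.

If all $|\lambda^*_{jk}|\le1$, then Theorem~\ref{thm:main}(b) applies because
$\eta J\le\eps$. The case where $\Theta$ contains all parameters reduces to this one,
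because it forces $J=1$ and hence $\lambda^*=(1)$. Indeed, for $J\ge2$ the choice
$\vartheta_1=\vartheta_2=(2c,0,\dots,0)$ and $\lambda_{21}=-1$ gives $Q_{i2}=0$ and
$t_{i2}=2c$, contrary to \eqref{eq:assume}.
\end{proof}

The last observation is our reason for allowing a general $\Theta$: for $J\ge2$, the
density bound can only hold on a restricted parameter set.

\subsection{Lower Bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\eps$ be small, $K=\lfloor\frac1{20}\ln\frac1{3\eta}\rfloor$ and $h=8\alpha$. Let
$y_1,\dots,y_K$ be the vertices of a regular $K$-gon on the unit circle. The data are
$a_r=a'_r=(1,y)$, where $y$ takes each value $y_k$ once and each value $(1-\eta)y_k$
exactly $h$ times. Call the latter $h$ rows \emph{cluster} $k$. Only the vertices are
extreme points. Since $q_r=t_r$ and $te^{-t^2/2}\le1$, condition \eqref{eq:assume} holds
for all parameters.

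Consider $\vartheta^k=(1+2\eta,-y_k)$. All its values $t_r$ lie in $[2\eta,3]$, so it
belongs to $D(\eta)$. Let $\psi_{kl}$ be its value of $Q_r-z_r$ on cluster $l$. On
cluster $k$ we have $t_r=3\eta$, so $20K\le\psi_{kk}\le20K+21$. On a cluster at cyclic
distance $s\ge1$ from $k$, we have $t_r\ge(1-\eta)(1-\cos(2\pi s/K))\ge(s/K)^2$, so
$|\psi_{kl}|\le6+2\ln(K/s)$. As $\sum_{s=1}^K\ln(K/s)\le K$, it follows that
\[
 \sum_{l\ne k}|\psi_{kl}|\le10K,\qquad f(\vartheta^k)=O(hK+K^2)=O(hK).
\]

The rates sum to $m=4\alpha$. By symmetry, all cluster rows have the same rate $\mu/h$,
where $\alpha/(2K)\le\mu\le4\alpha/K$. If $M_l$ draws fall in cluster $l$, then
\[
 f_w(\vartheta^k)-f(\vartheta^k)=h\sum_l\psi_{kl}\,(M_l/\mu-1).
\]
For the $k$ that maximizes $|M_k/\mu-1|$, this has absolute value at least
$10hK|M_k/\mu-1|$. The coreset property therefore forces $M_l\le(1+C_1\eps)\mu$ for
all $l$, where $C_1$ is an absolute constant.

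Each $M_l$ is binomial with mean $\mu$ and variance at least $\mu/2$. The threshold
lies $O(\eps\sqrt\mu)=O(\sqrt{b\ln K})$ standard deviations above the mean. For small
$b$ this is at most $\frac12\sqrt{\ln K}$, where the normal tail is $K^{-1/8-o(1)}$. By
the Berry--Esseen theorem, the binomial and normal tails differ by
$O(\mu^{-1/2})=O(\eps\sqrt K)=o(K^{-1/2})$. So each $M_l$ exceeds the threshold with
probability at least $K^{-1/2}$. Multinomial counts satisfy
$\Pr[\forall l:M_l\le x]\le\prod_l\Pr[M_l\le x]$ \citep{Mallows68}. The success
probability is thus at most $(1-K^{-1/2})^K=o(1)$.
\end{proof}

\section{SAMPLING TOOLS}\label{app:tools}

The first tool is Theorem 1.4 of \citet{Tropp12}, applied to both signs.

\begin{theorem}[Matrix Bernstein]\label{thm:bernstein}
Let $Y_k$ be finitely many independent symmetric random $N\times N$ matrices with
$\Ex Y_k=0$, $\|Y_k\|\le R$ and $\|\sum_k\Ex Y_k^2\|\le\sigma^2$. For $x>0$,
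\[
 \Pr\Big[\big\|\textstyle\sum_kY_k\big\|\ge x\Big]
 \le2N\exp\Big(-\dfrac{x^2/2}{\sigma^2+Rx/3}\Big).
\]
\end{theorem}

The \emph{pseudo-dimension} of a class $\mathcal F$ of real functions is the largest
$k$ for which there are points $r_1,\dots,r_k$ and thresholds $b_1,\dots,b_k$ such that
$(\one[\phi(r_l)\ge b_l])_{l\le k}$ takes all $2^k$ values as $\phi$ ranges over
$\mathcal F$.

\begin{theorem}[\citealp{LLS01}]\label{thm:lls}
There is an absolute constant $C_0$ with the following property. Let $\mathcal F$ be a
class of $[0,1]$-valued functions on a finite probability space, of pseudo-dimension at
most $\Delta$. Let $\gamma,\nu,\delta\in(0,1)$, and let $\widehat\Ex$ denote the mean
over $m$ independent draws, where
\[
 m\ge\frac{C_0}{\gamma^2\nu}\Big(\Delta\ln\frac2\nu+\ln\frac1\delta\Big).
\]
With probability at least $1-\delta$, all $\phi\in\mathcal F$ satisfy
$|\widehat\Ex\phi-\Ex\phi|\le\gamma(\Ex\phi+\nu)$.
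\end{theorem}

The original statement bounds the error by $\gamma(\widehat\Ex\phi+\Ex\phi+\nu)$.
Using it with $\gamma/3$ gives the form above.

\section{INDEPENDENT INCLUSION}\label{app:indep}

Section~\ref{sec:main} samples with replacement, as in the sampling theorem used by
\citet[Appendix B]{Ding26}. Suppose instead that each row $r\notin E$ is included
independently with probability $\min\{1,p_r\}$ and weighted by the inverse of that
probability. Put $m=\sum_rp_r$, and move all rows with $p_r\ge1$ to $E$. We may assume
$\beta<n$, since otherwise every row is kept.

The proof of Lemma~\ref{lem:square} is unchanged, with one summand $w_rv_rv_r^T$ for
each $r\notin E$. The proof of Proposition~\ref{prop:lower} also carries over, since
the $M_l$ are now independent binomials. Lemma~\ref{lem:count} follows, for a larger
$C$, by the usual ghost sample argument, which we now give.

Let $N_r$ be independent Poisson variables with means $p_r$. Since
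$\Pr[N_r\ge1]\le p_r$, we can couple them row by row with the sample so that, for
$r\notin E$, we have $N_r=0$ unless $r$ is included. Given inclusion, $N_r$ has mean
$1$ and variance $p_r$. Put $\tilde w_r=N_r/p_r$ outside $E$ and $\tilde w_r=1$ on $E$.
Given $w$, the $\tilde w_r$ are independent, with mean $w_r$ and variance at most
$w_r$. Write $w(H)=\sum_{r\in H}w_r$, $Z_H=|H|+n/L$ and $\gamma'=\gamma/5$.

Given $M=\sum_rN_r$, the $N_r$ are the counts of $M$ independent draws at rates
$p_rM/m$. Also $|M-m|\le\gamma'm$, except with probability
$2e^{-\gamma'^2m/3}\le\delta/8$. Apply Lemma~\ref{lem:count} to these draws with
accuracy $\gamma'$ and failure probability $\delta/8$, and multiply their weights
outside $E$ by $M/m$. With probability at least $1-\delta/4$, this gives
\begin{equation}\label{eq:ghost}
 \big|\tilde w(H)-|H|\big|\le3\gamma'Z_H\quad\text{for all halfspaces }H.
\end{equation}
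Now condition on a $w$ for which some $H$ has $\xi:=\big|w(H)-|H|\big|>\gamma Z_H$. By
Chebyshev's inequality, with conditional probability at least $\frac12$,
\[
 |\tilde w(H)-w(H)|\le\sqrt{2w(H)}\le\gamma'w(H)+1/\gamma'\le\gamma'(\xi+Z_H),
\]
where the last step uses $n>\beta\ge L/\gamma'^2$. In that case
$\big|\tilde w(H)-|H|\big|\ge(1-\gamma')\xi-\gamma'Z_H>3\gamma'Z_H$, so \eqref{eq:ghost}
fails. Hence such a $w$ occurs with probability at most $\delta/2$.

\end{document}
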